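# Limits of Data-Driven Policy Iteration for Linear Time-Delay Systems: A Counterexample and Sample-Size Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Data-driven policy iteration (PI) learns controllers for time-delay systems by fitting basis functions to the Bellman equation. It has been claimed to converge, as the basis grows, under persistent excitation (PE). We first give a scalar plant and a bounded smooth input that is PE for every continuously differentiable basis, yet makes every iteration return a destabilizing controller with zero residual. We then study the first update from a memoryless controller, for all scalar plants with a delay term, polynomial bases of degree below $N$, and stationary exploration by white noise through an all-pole filter of order $\nu$. If there are $L\gg N^4$ sampling intervals, each longer than twice the delay, the instantaneous gain fluctuates at the exact order $N^{2\nu-5/2}/\sqrt L$, although the measurements are exact. If moreover $L\ll N^{4\nu-7}$, the worst-case cost diverges. For every sampling period, there is a smooth Gaussian exploration under which no polynomial threshold on $L$ guarantees that this update has bounded cost. For finite-order filters and $L\gg N^4$, adding at most $N/2$ nonsmooth basis functions makes the update factorially accurate.

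## I. Introduction

The linear quadratic (LQ) regulator of a time-delay system feeds back a whole segment of the past state, and its gains solve a system of partial differential equations [2]. For delay-free systems, Kleinman's policy iteration (PI) [3] can be carried out from input-state data alone [4]. Cui, Pang and Jiang [1] extended both the iteration and its data-driven form to systems with a state delay. They expand the unknown kernels in basis functions and find the coefficients by least squares. Their Lemma 3 and Theorem 2 state that, under persistent excitation (PE), the learned gains approach the exact ones as the basis grows. Later work on delay systems treats value iteration [5] and other encodings of the history [6].

Finite-sample theory is available when the value function is exactly representable, as in delay-free LQ control [7], [8], [9]. With function approximation, it is known that off-policy learning can diverge [10], that small representation errors can be greatly amplified [11], and that offline evaluation can need exponentially many samples [12]. These results use specially constructed decision processes and features. They do not settle what happens for a linear delay equation, exact measurements and a complete polynomial basis. To our knowledge, neither a counterexample nor a sample-size lower bound is known for the method of [1].

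This paper makes three contributions. Firstly, we disprove the convergence theorem of [1] as stated. One input satisfies its PE condition for all continuously differentiable bases, and makes the algorithm solve the LQ problem of the plant with its delay term deleted. Secondly, we show that ordinary filtered noise also causes failure. For scalar plants, polynomial bases and a memoryless initial controller, we find the exact order of the fluctuations of the first update when the sampling period exceeds twice the delay. This gives sample-size lower bounds whose exponent grows without limit with the filter order. A weaker bound of this kind holds for every sampling period. Thirdly, we show that a small change of basis removes this obstruction for the first update.

The value kernel has a kink on the diagonal [13], which polynomials of degree $N$ resolve only at scale $N^{-1}$. At the ends of the delay interval, however, they resolve the scale $N^{-2}$. They can therefore form large gains that smooth data hardly detect, and the error left by the kink excites these gains. Our analysis uses the classical linearization of misspecified least squares [14]. The role of large point evaluations is familiar from [15], and the lower bound in Lemma 4 is in the spirit of the Hankel singular value estimates of [16].

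Section II recalls the algorithm and the tools. Section III gives the counterexample, and Section IV the lower bounds. Section V draws consequences for applications, and Section VI concludes.

*Notations:* $\varphi_t(\theta)=\varphi(t+\theta)$ for $\theta\in[-\tau,0]$, and $\mathcal M_2=\mathbb R\oplus L^2(-\tau,0)$. $H^s$ is the Sobolev space and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm. $|\cdot|$ is the Euclidean or Frobenius norm. For a random variable, $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$. The positive constants $c,C$ may depend on the plant, the initial controller, the filter and the sampling period, but not on $N$ or $L$. We write $\asymp$ for two-sided bounds with such constants, and $f\ll g$ for $f/g\to0$. $O_P$ and $o_P$ denote orders in probability. Numbered statements of [1] refer to its arXiv version.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

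Consider the plant and performance index
$$\dot x(t)=Ax(t)+bx(t-\tau)+u(t),\qquad J=\int_0^\infty (Qx^2+u^2)\,dt,\tag{1}$$
where $\tau,Q>0$. Every scalar plant with a nonzero input coefficient and positive weights can be scaled to this form. Gains and candidate value functionals are
$$\kappa(\varphi)=\kappa_0\varphi(0)+\int_{-\tau}^0\kappa_1\varphi\,d\theta,$$
$$W(\varphi)=P_0\varphi(0)^2+2\varphi(0)\int_{-\tau}^0P_1\varphi\,d\theta+\iint P_2(\xi,\theta)\varphi(\xi)\varphi(\theta)\,d\xi\,d\theta .$$
Here $\kappa_1$ and $P_1$ lie in the span of a finite basis $\Phi$, and $P_2$ in the span of a finite basis $\Psi$ of symmetric functions. We identify $\Upsilon=(W,\kappa)$ with its coefficient vector.

**Definition 1:** A linear controller is *admissible* if it stabilizes (1) exponentially. Its *worst-case cost* $\bar J\in[0,\infty]$ is the supremum of $J$ over $H^1$ initial histories in the unit ball of $\mathcal M_2$.

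Algorithm 1 of [1] applies $u=u_1+e$, where $u_1=-\hat K_1(x_t)$ is admissible and $e$ is an exploration signal. We use sampling instants $jh$ with $h>0$. Given the current gain $\hat K_i$, put
$$\begin{aligned}m_{i,j}(\Upsilon)&=W(x_{jh})-W(x_{(j-1)h})-2\int_{(j-1)h}^{jh}\kappa(x_t)\big(u+\hat K_i(x_t)\big)dt,\\ Y_{i,j}&=-\int_{(j-1)h}^{jh}\big(Qx^2+\hat K_i(x_t)^2\big)dt.\end{aligned}\tag{2}$$
The algorithm minimizes $\sum_{j\le L}(Y_{i,j}-m_{i,j}(\Upsilon))^2$. Call the minimizer $(\hat V_i,\hat K_{i+1})$. The new controller is $\hat u_{i+1}=-\hat K_{i+1}(x_t)$, and its two gain components are denoted by $\hat K_{0,i+1}$ and $\hat K_{1,i+1}(\theta)$. Let $M_i$ be the matrix with rows $m_{i,1},\dots,m_{i,L}$.

**Assumption 1** (PE, [1, Assumption 2])**.** For each basis there are $L^*$ and $\alpha>0$ such that $L^{-1}M_i^\top M_i\ge\alpha I$ for all $L>L^*$ and all $i$.

**Problem 1.** Does Assumption 1 make the learned gains accurate for large bases? How many intervals does an accurate update need?

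### B. Gaussian and Polynomial Estimates

**Lemma 1.** Let $w$ be a two-sided Brownian motion.

1. [17] Suppose $x(t)=\int\Gamma(t-s)\,dw(s)$ has $C^1$ paths, and $Z$ is a continuous quadratic form on $C^1[t_0,t_1]$. Define a symmetric operator on $L^2(\mathbb R)$ by $\langle S_Zf,f\rangle=Z(\Gamma*f)$. Then $Z(x)-\mathbb EZ(x)$ is the element of the second Wiener chaos associated with $S_Z$, and its variance is $2\|S_Z\|_{\rm HS}^2$.
2. [17], [18] A Gaussian polynomial $Z\ne0$ of degree at most two satisfies $\|Z\|_r\le(r-1)\|Z\|_2$ for $r\geq2$, and $\mathbb P(|Z|\le\epsilon\|Z\|_2)\le C\sqrt\epsilon$.
3. (Bombieri's inequality [19], in the Hermite basis.) If $Z,Z'$ lie in the chaoses of orders $n,n'$, then the component of $ZZ'$ of order $n+n'$ has norm at least $\|Z\|_2\|Z'\|_2$.
4. [20] The maximal correlation between two jointly Gaussian families equals the maximal correlation between their linear combinations.

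**Lemma 2** ([21], [22])**.** On a fixed compact interval, polynomials $F$ of degree at most $N$ satisfy $\|F\|_\infty\le CN\|F\|_{L^2}$. They also satisfy $\|F'\|\le CN^2\|F\|$, in both the $L^2$ and the supremum norm. The orthogonal projection $\pi_N$ onto degrees below $N$ satisfies $\|\varphi-\pi_N\varphi\|_{L^2}\le C_sN^{-s}\|\varphi\|_{H^s}$.

## III. A Counterexample Under Persistent Excitation

The idea is to move the state in short bursts, so that $x(t)x(t-\tau)\equiv0$. Such data fit the Bellman equation of a delay-free plant exactly. The main task is to show that they are nevertheless PE.

**Theorem 1.** Let $A=0$, $b=2$, $\tau=Q=1$ and $u_1=-3x(t)$, with zero initial state. For every $h>0$ there is an exploration signal $e$, bounded together with each of its derivatives, such that the following hold for every continuous $\Phi$ and every continuously differentiable $\Psi$.

1. Assumption 1 is satisfied.
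2. For all $L>L^*$ and all $i$, the least-squares residual is zero and $\hat u_{i+1}=-k_{i+1}x(t)$, where $k_1=3$ and $k_{i+1}=(k_i+1/k_i)/2$.
3. Every learned controller $\hat u_2,\hat u_3,\dots$ is destabilizing.

*Proof.* The controller $u_1$ is admissible because $3>|b|$.

*The input.* Let $T\ge2$ be a multiple of $h$. Let $\mathcal S$ consist of the functions in $C_c^\infty(-1,1)$ whose support has diameter less than one. Take a sequence $\varphi^0,\varphi^1,\dots$ that is dense in $\mathcal S$ for the $C^1$ norm, and rescale each $\varphi^n$ so that $\|\varphi^n\|_{C^n}\le1$. Let $n(j)$ be the exponent of $2$ in $j$, and set
$$x(t)=\sum_{j\ge1}\varphi^{n(j)}(t-2jT),\qquad e=\dot x+3x-2x(\cdot-1).$$
Then $x$ is the response to $u_1+e$, every derivative of $e$ is bounded, and $x(t)x(t-1)\equiv0$.

*An exact fit.* Suppose the current controller is $-kx(t)$. Put $k^+=(k+1/k)/2$, $W(\varphi)=k^+\varphi(0)^2$ and $\kappa(\varphi)=k^+\varphi(0)$. On every sampling interval,
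$$m_{i,j}(\Upsilon)=k^+[x^2]-2k^+\!\int x\big(\dot x-2x(\cdot-1)+kx\big)dt=-(1+k^2)\int x^2dt=Y_{i,j}.\tag{3}$$
All the $k_i$ lie in the compact set $\mathcal I=\{3\}\cup[1,5/3]$.

*Full rank.* Fix $k\in\mathcal I$, and suppose that every row annihilates $\Upsilon=(W,\kappa)$. Sum the rows over the $T$ time units before $2jT$, and over the $T$ units after it. By homogeneity and density, every $\varphi\in\mathcal S$ satisfies
$$W(\varphi_0)=2\int_{-T}^0\kappa(\varphi_t)v\,dt=-2\int_0^T\kappa(\varphi_t)v\,dt,\qquad v=\dot\varphi-2\varphi(\cdot-1)+k\varphi.\tag{4}$$
Write $g(t)=\kappa_1(-t)$, and first take $\varphi\in C_c^\infty(-1,0)$. For $t>0$ we have $v=-2\varphi(t-1)$. Comparing the first and last expressions in (4) gives
$$P_2(\xi,\theta)=2g(1-|\xi-\theta|).$$
Since $P_2$ is $C^1$, it follows that $g\in C^1[0,1]$ and $g'(1)=0$.

For $t<0$ we have $v=\dot\varphi+k\varphi$. After an integration by parts, the middle expression in (4) equals
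$$2\big(k\kappa_0-g(0)\big)\int\varphi^2+\iint(kg-g')(|\xi-\theta|)\,\varphi(\xi)\varphi(\theta)\,d\xi\,d\theta.$$
Hence
$$g(0)=k\kappa_0,\qquad g'(t)=kg(t)-2g(1-t).\tag{5}$$
Differentiating gives $g''=\mu^2g$ with $\mu^2=k^2-4$, so $g(t)=g(1)\cosh(\mu(1-t))$. Evaluating (5) at $t=1$ gives $g(0)=kg(1)/2$. Evaluating it at $t=0$ then gives
$$g(1)\big(\mu\sinh\mu+\mu^2/2\big)=0.$$
For $k=3$ the second factor is positive. For $k\in[1,5/3]$ we have $\mu=\mathrm i\omega$ with $0<\omega\le\sqrt3<\pi$, and the factor is $-\omega\sin\omega-\omega^2/2<0$. Thus $g=0$ and $\kappa_0=0$.

Now (4) gives $W(\varphi_0)=0$ for all $\varphi\in\mathcal S$. These segments are dense in $\mathcal M_2$, so $W=0$.

*Uniformity.* Let $G_n(k)$ be the Gram matrix of the rows in $[(2j-1)T,(2j+1)T]$ when $n(j)=n$. It is continuous in $k$, and we have shown that $\bigcap_n\ker G_n(k)=\{0\}$. By compactness, there are $n_0$ and $\alpha_0>0$ with $\sum_{n\le n_0}G_n(k)\ge\alpha_0I$ on $\mathcal I$. Any $2^{n_0+1}$ consecutive bursts contain all of $\varphi^0,\dots,\varphi^{n_0}$. The inequality of Assumption 1 therefore holds uniformly for $k\in\mathcal I$. The minimizer is then unique, and (3) proves 1) and 2) by induction.

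Finally, $k_i\le5/3$ for $i\ge2$. The characteristic function $s+k_i-2e^{-s}$ is negative at $s=0$, so it has a positive root. ∎

**Remark 1.** Theorem 1 contradicts Lemma 3 and Theorem 2 of [1], even with unlimited data. The proof there bounds the squared coefficient error by $4/\alpha$ times a squared truncation error, and then enlarges the basis. But $\alpha$ depends on the basis. In the example, the residual gives no warning, and the gains converge quadratically to the LQ gain of $\dot x=u$.

## IV. Data Requirements Under Gaussian Exploration

The input above was designed to mislead. We now turn to a standard input and analyze the first update.

**Assumption 2.** In (1), $b\ne0$, and $u_1=-k_1x(t)$ is admissible. The signal $e$ is the stationary solution of $p(\partial)e=\dot w$, where $p$ is a real monic Hurwitz polynomial of degree $\nu\ge1$. The state $x$ is the stationary response. The basis $\Phi$ spans the polynomials of degree below $N$, and $\Psi$ spans the symmetric polynomials of degree below $N$ in each variable.

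These are the bases used in the simulations of [1], where $N=4$. The amplitude of $e$ does not affect the algorithm. Let $\mathcal F_N$ be the $(N+1)$-dimensional space of gains. The candidates $W$ are exactly the quadratic forms in elements of $\mathcal F_N$, so $\Upsilon$ has $D\asymp N^2$ coefficients.

Put $a=A-k_1$ and $q=Q+k_1^2$, and define
$$d(s)=s-a-be^{-s\tau},\qquad\mathcal D\varphi=\dot\varphi-a\varphi-b\varphi(\cdot-\tau),\qquad\mathcal T=p(\partial)\mathcal D.$$
Let $X$ and $\Gamma$ be the impulse responses of $1/d$ and $1/(pd)$. Then $x=\Gamma*\dot w$ and $e=\mathcal Dx$. Since $|d(\mathrm i\omega)|^2\asymp1+\omega^2$, the map $\mathcal T:H^{\nu+1}(\mathbb R)\to L^2(\mathbb R)$ is an isomorphism, with inverse $f\mapsto\Gamma*f$.

We drop the index $i=1$ in (2). The pair $(m_j,Y_j)$ is quadratic in the restriction of $x$ to $[(j-1)h-\tau,jh]$. We first record that distant rows are nearly independent.

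**Lemma 3.** The maximal correlation between $\{x(t):t\le0\}$ and $\{x(t):t\ge T\}$ is at most $Ce^{-cT}$.

*Proof.* We may take $T\ge2$. Let $f\in L^2(-\infty,0)$ and $\varphi=\Gamma*f$. On $(0,\infty)$, $\Gamma$ and its first $\nu+1$ derivatives decay exponentially. Take a smooth cutoff $\chi$ that is $0$ before $T-1$ and $1$ after $T$. Then $\tilde f=\mathcal T(\chi\varphi)$ satisfies $\|\tilde f\|_{L^2}\le Ce^{-cT}\|f\|_{L^2}$. For $t\ge T$, both $\int f\,dw$ and $\int\tilde f\,dw$ have covariance $\varphi(t)$ with $x(t)$. This bounds the linear correlations, and Lemma 1(4) completes the proof. ∎

In particular, if $Z_j$ is a fixed square-integrable function of $(m_j,Y_j)$, then for every finite index set $\mathcal J$,
$$\operatorname{Var}\sum_{j\in\mathcal J}Z_j\le C\,|\mathcal J|\operatorname{Var}Z_1.\tag{6}$$

We also need the exact value functional of $u_1$; see [13]. The even function $U(t)=q\int_0^\infty X(s)X(s+|t|)\,ds$ satisfies $U'(t)=aU(t)+bU(\tau-t)$ on $[0,\tau]$. Hence
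$$U''=(a^2-b^2)U\ \text{ on }[0,\tau],\qquad U'(0^+)=-q/2.\tag{7}$$
The value functional $V_1$ has kernels $U(0)$, $bU(\tau+\theta)$ and $b^2U(\xi-\theta)$. The exact update $K_2$ has components $K_{0,2}=U(0)$ and $K_{1,2}(\theta)=bU(\tau+\theta)$. Along every trajectory, $Y_j=m_j(V_1,K_2)$.

**Lemma 4.** For every $h>0$,
$$\sigma_N:=\min_\Upsilon\|Y_1-m_1(\Upsilon)\|_2\asymp N^{-2\nu-7/2}.$$

*Proof. Lower bound.* Let $\epsilon=\min(h,\tau)$. Divide $(-\tau,-\tau+\epsilon)$ into $4(N+1)$ equal parts, and place a rescaled copy of a fixed smooth bump in each. For $\zeta$ in the span of these bumps, put
$$f=p(\partial)(\partial-a)^2\zeta,\qquad\varphi=\Gamma*f.$$
Then $\|f\|_{L^2}\le CN^{\nu+2}\|\zeta\|_{L^2}$. Solving step by step gives $\varphi=(\partial-a)\zeta$ on $[-\tau,0]$ and $\varphi=b\zeta(\cdot-\tau)$ on $[0,\tau]$. Moreover, $\mathcal D\varphi=0$ on $[0,h]$.

Impose the $2(N+1)$ linear conditions that $\mathcal F_N$ annihilates $\varphi_0$ and $\varphi_h$. On the remaining space, whose dimension is at least $2(N+1)$, the form $m_1(\Upsilon)$ vanishes for every $\Upsilon$. The operator $S$ of $Y_1-m_1(\Upsilon)$ therefore satisfies
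$$|\langle Sf,f\rangle|=q\int_0^h\varphi^2dt\ge qb^2\|\zeta\|_{L^2}^2\ge cN^{-2\nu-4}\|f\|_{L^2}^2$$
there. Summing squares over an orthonormal basis gives $\|S\|_{\rm HS}^2\ge cN^{-4\nu-7}$. Now apply Lemma 1(1).

*Upper bound.* Let $\mathcal K$ be the operator on $L^2(-\tau,0)$ with kernel $U(\xi-\theta)$. By (7),
$$(\mathcal K\varphi)''=-q\varphi+(a^2-b^2)\mathcal K\varphi,$$
so $\mathcal K$ maps $H^s$ boundedly into $H^{s+2}$ for integers $s\ge0$. Write $\pi=\pi_N$, $\pi^\perp=I-\pi$ and $\mathcal Rf=(\Gamma*f)|_{[-\tau,0]}$. Lemma 2 gives
$$\|\pi^\perp\mathcal R\|\le CN^{-\nu-1},\qquad\|\pi^\perp\mathcal K\mathcal R\|\le CN^{-\nu-3},\qquad\|\pi^\perp\mathcal K\|\le CN^{-2}.$$
The operator $(\pi_{2n}-\pi_n)\mathcal R$ has rank at most $n$ and norm at most $Cn^{-\nu-1}$. Summing over $n=N,2N,4N,\dots$ gives $\|\pi^\perp\mathcal R\|_{\rm HS}\le CN^{-\nu-1/2}$. Since $\mathcal K-\pi\mathcal K\pi=\pi^\perp\mathcal K+\mathcal K\pi^\perp-\pi^\perp\mathcal K\pi^\perp$, we obtain
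$$\|\mathcal R^*(\mathcal K-\pi\mathcal K\pi)\mathcal R\|_{\rm HS}\le CN^{-2\nu-7/2}.$$
Take $P_0=\kappa_0=U(0)$, and let $P_2$ be the kernel of $b^2\pi\mathcal K\pi$. Let $P_1=\kappa_1$ be a Taylor polynomial of $bU(\tau+\theta)$, whose error is at most $C^N/N!$ by (7). Then $(V_1-W)(x_t)$ has standard deviation at most $CN^{-2\nu-7/2}$. Its mean cancels in $m_1$ by stationarity, which proves the bound. ∎

The next two lemmas measure how weakly the data detect a gain. For $h>2\tau$, let $I_j=((j-1)h,\,jh-\tau)$. Let $\mathcal H_j$ be the closure of $\mathcal TC_c^\infty(I_j)$ in $L^2(\mathbb R)$, and let $\Pi_j$ be the projection onto it. These spaces are mutually orthogonal, since their supports are disjoint.

The covariance of $x(t)$ with $\int\mathcal T\varphi\,dw$ is $\varphi(t)$. Hence *the noise in $\mathcal H_j$ affects only row $j$*. Define
$$\eta(\Upsilon)=\sqrt2\,\|\Pi_1S_{m_1(\Upsilon)}\Pi_1\|_{\rm HS}\le\|m_1(\Upsilon)\|_2.$$

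**Lemma 5.** Let $\kappa\in\mathcal F_N$, and let $W$ have arbitrary continuous kernels. If $h>2\tau$, then
$$|\kappa_0|+N^{-2}\|\kappa_1\|_\infty\le CN^{4\nu+1}\eta(\Upsilon).\tag{8}$$
For every $h>0$, the same bound holds with $\|m_1(\Upsilon)\|_2$ in place of $\eta(\Upsilon)$.

*Proof.* Write $\eta=\eta(\Upsilon)$, $g(t)=\kappa_1(-t)$ and $\check\kappa=\kappa_0\delta+g1_{[0,\tau]}$, so that $\kappa(\varphi_t)=(\check\kappa*\varphi)(t)$. For $\varphi\in C_c^\infty(I_1)$, both $\varphi_0$ and $\varphi_h$ vanish. The form $m_1(\Upsilon)$ therefore takes the value
$$-2\int_{\mathbb R}(\check\kappa*\varphi)\,\mathcal D\varphi\,dt=-\langle\gamma*\varphi,\varphi\rangle.$$
Here $\gamma$ is the even distribution, supported in $[-\tau,\tau]$, with Fourier transform $2\operatorname{Re}\big(\kappa(e^{\mathrm i\omega\cdot})\overline{d(\mathrm i\omega)}\big)$. By polarization and density, every $Z\in C_c^\infty(I_1\times I_1)$ satisfies
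$$|\langle\gamma(t-s),Z(t,s)\rangle|\le\eta\,\|(\mathcal T\otimes\mathcal T)Z\|_{L^2}\le C\eta\|Z\|_{H^{2\nu+2}}.$$
Take $Z=\chi\big(\tfrac{t+s}2\big)(\chi_1\zeta)(t-s)$ with $\zeta$ smooth. The bump $\chi$ has integral one and is concentrated near the midpoint of $I_1$. The cutoff $\chi_1$ equals one near $[-\tau,\tau]$ and has slightly larger support. This choice is possible because $I_1$ is longer than $\tau$. It gives $\|\gamma\|_{H^{-2\nu-2}}\le C\eta$.

Let $y=X*\check\kappa$. The Fourier transform of $\gamma$ is $|d(\mathrm i\omega)|^2$ times that of $y(t)+y(-t)$. Since $y$ vanishes for $t<0$,
$$\Big|\int y\zeta\,dt\Big|\le C\eta\|\zeta\|_{H^{2\nu}}\qquad\text{for }\zeta\in C_c^\infty(0,\tau).\tag{9}$$
On $(0,\tau)$ we have $\dot y-ay=g$, with $y(0^+)=\kappa_0$. By (9) and Poincaré's inequality, $|\int g\zeta|\le C\eta\|\zeta^{(2\nu+1)}\|_{L^2}$. The Riesz theorem then yields $F$ with $F^{(2\nu+1)}=g$ and $\|F\|_{L^2(0,\tau)}\le C\eta$.

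This $F$ is a polynomial of degree at most $N+2\nu$. By Lemma 2,
$$\|g\|_\infty\le CN^{4\nu+3}\eta,\qquad\|F^{(2\nu)}\|_\infty\le CN^{4\nu+1}\eta.$$
One integration by parts now shows that
$$|y(t)-\kappa_0e^{at}|=\Big|\int_0^te^{a(t-s)}g(s)\,ds\Big|\le CN^{4\nu+1}\eta.$$
Using (9) with one fixed nonnegative bump bounds $\kappa_0$, and proves (8).

For general $h$, choose $n$ with $nh>2\tau$. The sum of $n$ consecutive rows is a row for the period $nh$, and its norm is at most $n\|m_1(\Upsilon)\|_2$. ∎

**Remark 2.** Suppose $m_1(\Upsilon)=0$ almost surely. The spectral density of $x$ is positive, so $x$ has full support in $C^1[-\tau,h]$, and the form vanishes on every $C^1$ path. Lemma 5 gives $\kappa=0$. Then $W(\varphi_{nh})=W(\varphi_0)$ for all paths and all $n$, so $W=0$. The expected Gram matrix is thus positive definite. By the ergodic theorem, the PE inequality for $i=1$ holds almost surely for every $N$.

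**Lemma 6.** For every $h>0$ and all large $N$, there is $\Upsilon=(W,\kappa)$ in the polynomial class with
$$\kappa_0=1,\qquad\kappa_1(0)=N^2,\qquad\|\kappa_1\|_\infty\le CN^2,\qquad\|m_1(\Upsilon)\|_2\le CN^{-4\nu-1}.$$

*Proof. Endpoint polynomials.* Put $r=2\nu+2$. We first construct, for $0\le l<r$, polynomials $F_l$ of degree below $N$ with
$$F_l^{(i)}(0)=\delta_{il},\quad F_l^{(i)}(-\tau)=0\quad(0\le i<r),\qquad\|F_l\|_{L^2}\le CN^{-2l-1}.\tag{10}$$
Let $n=\lfloor N/(2r)\rfloor$, let $T_n$ be the Chebyshev polynomial, and put
$$E(\theta)=\frac{1-T_n(1+2\theta/\tau)}{-2n^2\theta/\tau},\qquad B_l(\theta)=\frac{(N^2\theta)^l}{l!}E(\theta)^r(1+\theta/\tau)^r.$$
We have $E(0)=1$ and $0\le E\le\min\{1,\tau/(n^2|\theta|)\}$. Hence $\|B_l\|_\infty\le C$ and $\|B_l\|_{L^2}\le C/N$. The matrix $\big(N^{-2i}B_l^{(i)}(0)\big)_{i,l<r}$ is unit triangular, and it is bounded by Lemma 2. Its inverse is therefore bounded. Combining the $B_l$ by this inverse and scaling by $N^{-2l}$ gives (10).

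*Approximating derivatives.* For $F\in L^2(-\tau,0)$, let $y_F(t)=\int F(\theta)x(t+\theta)\,d\theta$. The spectral density of $x$ is $O((1+\omega^2)^{-\nu-1})$, so
$$\|y_F^{(\nu+1)}(t)\|_2\le C\|F\|_{L^2}.\tag{11}$$
For $l\le\nu$, integration by parts shows that $y_{F_l}^{(\nu+1)}(t)$ equals $(-1)^lx^{(\nu-l)}(t)$ plus an element of $\mathcal F_N$ applied to $x_t$. Thus $x^{(i)}(t)$, for $i\le\nu$, can be approximated from $\mathcal F_N$ with error at most $CN^{-2(\nu-i)-1}$. Reflecting $F_l$ gives the same for $x^{(i)}(t-\tau)$. Since $e=\mathcal Dx$, there are $\varepsilon_i\in\mathcal F_N$ with
$$\|e^{(i)}(t)-\varepsilon_i(x_t)\|_2\le CN^{-2(\nu-1-i)-1},\qquad0\le i\le\nu-1.\tag{12}$$

*The gain.* Take $F=F_{2\nu}-N^2F_{2\nu+1}$ and $y=y_F$, so that $\|F\|_{L^2}\le CN^{-4\nu-1}$. For $i\le2\nu$ we have $y^{(i)}=(-1)^iy_{F^{(i)}}$. Furthermore,
$$y^{(2\nu+1)}(t)=x(t)-\int F^{(2\nu+1)}x_t\,d\theta=:\kappa(x_t).$$
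By (10) and Lemma 2, this $\kappa$ has the first three required properties. By (11) and Lemma 2,
$$\|y^{(\nu+1+i)}(t)\|_2\le CN^{2i-4\nu-1},\qquad0\le i\le\nu.\tag{13}$$
Define $W(x_t)=2\sum_{i<\nu}(-1)^iy^{(2\nu-i)}(t)\,\varepsilon_i(x_t)$. This is a quadratic form in elements of $\mathcal F_N$. Integrating by parts $\nu$ times in (2) gives
$$m_1(\Upsilon)=2\Big[\sum_{i<\nu}(-1)^iy^{(2\nu-i)}\big(\varepsilon_i(x_t)-e^{(i)}\big)\Big]_0^h-2(-1)^\nu\int_0^hy^{(\nu+1)}\,de^{(\nu-1)}.$$
The boundary terms have norm at most $CN^{-4\nu-2}$, by (12), (13) and Lemma 1(2). In the last term, the integrand is adapted and $C^1$, and $de^{(\nu-1)}$ is $dw$ plus a stationary Gaussian drift. The Itô isometry and (13) bound its norm by $CN^{-4\nu-1}$. ∎

We will follow three linear functionals of the gain:
$$\ell_0(\kappa)=\kappa_0,\qquad\ell_1(\kappa)=N^{-2}\kappa_1(0),\qquad\ell_2(\kappa)=\kappa(e^{\lambda\cdot}),\quad\lambda=C_0N^2.$$
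The constant $C_0\ge1$ is chosen so that the gain of Lemma 6 has $\ell_2(\kappa)\ge1/2$. Each functional is bounded by the left side of (8). Lemmas 5 and 6 therefore give, for each of them and every $h>0$,
$$\beta_N:=\sup_{\Upsilon\neq0}\frac{|\ell(\kappa)|}{\|m_1(\Upsilon)\|_2}\asymp N^{4\nu+1}.\tag{14}$$
The functional $\ell_2$ controls the cost from below.

**Lemma 7.** For all $\lambda$ above a constant depending only on the plant, the controller $u=-\kappa(x_t)$ satisfies
$$\bar J\ge\min\{\lambda/2,\ \kappa(e^{\lambda\cdot})^2/(8\lambda)\}.$$

*Proof.* Suppose $\bar J\le\lambda/2$. By density, the solution starting from $(1,0)\in\mathcal M_2$ has cost at most $\bar J$. Its Laplace transforms at $\lambda$ satisfy
$$(\lambda-A-be^{-\lambda\tau})\tilde x=1+\tilde u,\qquad\tilde u=-\kappa(e^{\lambda\cdot})\tilde x,\qquad|\tilde u|\le\sqrt{\bar J/(2\lambda)}\le\tfrac12.$$
For large $\lambda$, this gives $|\tilde x|\ge1/(4\lambda)$. Hence $|\kappa(e^{\lambda\cdot})|\le\sqrt{8\lambda\bar J}$. ∎

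By Remark 2, we may choose coordinates in which $m_j(\Upsilon)=z_j^\top\Upsilon$ and $\mathbb Ez_jz_j^\top=I$. Let $\Upsilon_\infty$ be the minimizer in Lemma 4, and put $r_j=Y_j-z_j^\top\Upsilon_\infty$. Then $\mathbb Ez_jr_j=0$ and $\|r_j\|_2=\sigma_N$. Write $\hat\Upsilon_L$ for the estimate from $L$ rows, and $\Sigma_L=L^{-1}\sum_{j\le L}z_jz_j^\top$.

**Lemma 8.** Let $N\to\infty$ with $L\gg N^4$, and let $v$ be a deterministic unit vector. Then $|\Sigma_L-I|=o_P(1)$, and
$$|(\Sigma_L-I)v|=O_P\big(\sqrt{D/L}\big),\qquad|\hat\Upsilon_L-\Upsilon_\infty|=O_P\big(\sigma_N\sqrt{D/L}\big),$$
$$v^\top(\hat\Upsilon_L-\Upsilon_\infty)=\frac1L\sum_{j\le L}(v^\top z_j)r_j+o_P\big(\sigma_N/\sqrt L\big).$$

*Proof.* Let $\bar z=L^{-1}\sum_jz_jr_j$. Applying (6) and Lemma 1(2) to each entry gives
$$\mathbb E|\Sigma_L-I|^2\le CD^2/L,\qquad\mathbb E|(\Sigma_L-I)v|^2\le CD/L,\qquad\mathbb E|\bar z|^2\le CD\sigma_N^2/L.$$
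Since $D^2/L\to0$, the matrix $\Sigma_L$ is invertible with probability tending to one, and then $\hat\Upsilon_L-\Upsilon_\infty=\Sigma_L^{-1}\bar z$. Finally,
$$v^\top\Sigma_L^{-1}\bar z=v^\top\bar z-\big((\Sigma_L-I)v\big)^\top\Sigma_L^{-1}\bar z,$$
and the last term is $O_P(\sigma_ND/L)$. ∎

**Theorem 2.** Let Assumption 2 hold with $h>2\tau$, and let $N\to\infty$ with $L\gg N^4$. There are deterministic $\mu_N$ and $s_N\asymp N^{2\nu-5/2}$ such that
$$\sqrt L\,(\hat K_{0,2}-\mu_N)/s_N\ \longrightarrow\ \mathcal N(0,1)$$
in distribution. The same holds for $\hat K_{1,2}(0)$, with its own centering and with $s_N\asymp N^{2\nu-1/2}$. Moreover, in probability:

1. $|\hat K_{1,2}(0)|\to\infty$ if $L\ll N^{4\nu-1}$, which is possible for $\nu\ge2$;
2. $|\hat K_{0,2}|\to\infty$ if $L\ll N^{4\nu-5}$, which is possible for $\nu\ge3$;
3. $\bar J(\hat u_2)\to\infty$ if $L\ll N^{4\nu-7}$, which is possible for $\nu\ge3$.

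*Proof.* Fix $\ell\in\{\ell_0,\ell_1,\ell_2\}$, regarded as a functional of $\Upsilon$. Write $\ell(\Upsilon)=\beta_Nv^\top\Upsilon$ with $|v|=1$, and put
$$\psi_j=v^\top z_j=m_j(v),\qquad Z_j=\psi_jr_j/\sigma_N,\qquad S_L=\sum_{j\le L}Z_j.$$
The $Z_j$ are centered, and their fourth moments are bounded by Lemma 1(2). By (6), $\mathbb ES_L^2\le CL$. The main point is the reverse bound, which rules out cancellation between rows.

*Reduction to one row.* Let $\mathbb E_j$ denote integration over the noise in $\mathcal H_j$. These operators commute, and $\mathbb E_jZ_i=Z_i$ for $i\ne j$. The variables $Z_j-\mathbb E_jZ_j$ are therefore orthogonal to one another and to every $\mathbb E_iZ_i$. Hence
$$\mathbb ES_L^2\ge L\epsilon^2,\qquad\epsilon:=\|Z_1-\mathbb E_1Z_1\|_2.$$

*A lower bound for $\epsilon$.* Let $\mathsf P_n$ project onto the chaos of order $n$ in the noise from $\mathcal H_1$, with the remaining noise held fixed. Write $\psi=\psi_1$ and $\rho_n=\mathsf P_nr_1/\sigma_N$, so that $\sum_{n\le2}\|\rho_n\|_2^2=1$. The term $\mathsf P_2\psi$ depends only on the noise in $\mathcal H_1$, and its norm is $\eta(v)$. Since $\ell(v)=\beta_N$, inequalities (8) and (14) give $\eta(v)\ge c$.

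For $n=0,1,2$, comparison of degrees gives
$$\mathsf P_{n+2}Z_1=\mathsf P_{n+2}\big((\mathsf P_2\psi)\rho_n\big)+\sum_{l>n}\mathsf P_{n+2}(\psi\rho_l).$$
The left side has norm at most $\epsilon$. By Lemma 1(3), applied conditionally, the first term on the right has norm at least $c\|\rho_n\|_2$. By Lemma 1(2), $\|\psi\rho_l\|_2\le9\|\rho_l\|_2$. Thus
$$c\|\rho_n\|_2\le\epsilon+9\sum_{l>n}\|\rho_l\|_2.$$
Taking $n=2,1,0$ in turn yields $1\le C\epsilon$. Therefore $\mathbb ES_L^2\asymp L$.

*The normal limit.* We use Bernstein's block method, with blocks of length $\lfloor L^{1/4}\rfloor$ separated by gaps of length $\lfloor L^{1/8}\rfloor$. By (6), the indices outside the blocks contribute variance $o(L)$. By Lemma 3, treating the blocks as independent changes the characteristic function by $o(1)$ and the variance by $o(L)$. The Lyapunov fourth-moment ratio is $O(L^{3/4}\cdot L/L^2)\to0$. Hence $S_L/\|S_L\|_2\to\mathcal N(0,1)$.

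By Lemma 8, $\ell(\hat\Upsilon_L)$ is asymptotically normal about $\ell(\Upsilon_\infty)$. By Lemma 4 and (14), its scale is
$$\beta_N\sigma_N\|S_L\|_2/L\asymp N^{2\nu-5/2}/\sqrt L.$$
The cases $\ell_0$ and $\ell_1$ give the two limit laws. An asymptotically normal variable whose scale tends to infinity leaves every bounded set in probability, whatever its center. This proves 1) and 2). If $L\ll N^{4\nu-7}$, the same reasoning gives $|\ell_2(\hat K_2)|/N\to\infty$ in probability, and Lemma 7 proves 3). ∎

**Remark 3.** Let $\nu\geq2$. Any guarantee of uniform gain accuracy, with a fixed positive probability and for all $L>L^*(N)$, must have $L^*(N)\ge cN^{4\nu-1}$ for large $N$. Yet $M_1$ has only $O(N^2)$ columns. The thresholds in 1) and 2) are sharp for reproducibility: in the range of the theorem, two independent experiments agree asymptotically on the corresponding quantity exactly when $L\gg N^{4\nu-1}$ or $L\gg N^{4\nu-5}$, respectively. We do not determine the bias, so we do not claim that these sample sizes suffice for accuracy.

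For short sampling periods, a weaker bound follows from the effect of a single extra row. Let $\bar J_L$ be the worst-case cost of the controller $\hat u_2$ learned from the first $L$ rows.

**Theorem 3.** Let Assumption 2 hold with $\nu\ge4$ and any $h>0$. If $N^4\ll L\ll N^{2\nu-7/2}$, then $\max\{\bar J_L,\bar J_{L+1}\}\to\infty$ in probability.

*Proof.* The recursive least-squares identity is
$$\hat\Upsilon_{L+1}-\hat\Upsilon_L=\frac1{L+1}\Sigma_{L+1}^{-1}z_{L+1}\big(Y_{L+1}-z_{L+1}^\top\hat\Upsilon_L\big).$$
Take $v$ and $\psi_j$ as above, with $\ell=\ell_2$. Since $|z_{L+1}|=O_P(\sqrt D)$ and $D/\sqrt L\to0$, Lemma 8 gives
$$\ell_2(\hat\Upsilon_{L+1})-\ell_2(\hat\Upsilon_L)=\frac{\beta_N\sigma_N}{L+1}\Big(\psi_{L+1}\frac{r_{L+1}}{\sigma_N}+o_P(1)\Big).$$
By Lemma 1(2), $\mathbb P(|\psi_{L+1}r_{L+1}|\le\delta\sigma_N)\le C\delta^{1/4}$. Also $\beta_N\sigma_N/L\gg N$. The difference divided by $N$ therefore diverges in probability, and Lemma 7 applies to the larger of the two values. ∎

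**Corollary 1.** Fix a plant, an initial controller and bases as in Assumption 2, and any $h>0$. There are a stationary Gaussian exploration signal with $C^\infty$ paths and a sequence $N_\nu\to\infty$ with the following properties.

1. The PE inequality for $i=1$ holds almost surely for every $N$.
2. For every integer $n\ge5$, along $N=N_\nu$ and $L=N^n$, we have $\max\{\bar J_L,\bar J_{L+1}\}\to\infty$ in probability.

*Proof.* We choose poles $\omega_i\ge2^i$ inductively. Let $e_\nu=\prod_{i\le\nu}(1+\partial/\omega_i)^{-1}\dot w$, and let $e$ be the mean-square limit. Its spectral density is positive and decays faster than every power. So $e$ has smooth paths, and the argument of Remark 2 gives 1).

Suppose $\omega_1,\dots,\omega_\nu$ are fixed, with $\nu\ge5$. For the input $e_\nu$, the proof of Theorem 3 gives $N_\nu\ge\nu$ such that, for each integer $5\le n\le2\nu-4$, the following event has probability above $1-1/\nu$: the first $L=N_\nu^n$ rows have full column rank, and the bound of Lemma 7 exceeds $\nu$ for $L$ or for $L+1$.

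Each such event is an open condition on finitely many entries of $M_1$ and of $(Y_j)$. As $\sum_{i>\nu}1/\omega_i\to0$, the signal $e$ tends to $e_\nu$ in mean square, so these entries converge in probability. Hence there is a constant $c_\nu$ such that, if $\omega_i\ge c_\nu2^i$ for all $i>\nu$, each event has probability above $1-2/\nu$ under $e$. Each pole is subject to only finitely many such requirements, so all of them can be met. ∎

## V. Consequences for Applications

### A. A Basis Adapted to the Kink

By (7), the value kernel is smooth on each side of the diagonal. A basis that uses this fact removes the obstruction of Section IV.

**Theorem 4.** Let Assumption 2 hold with any $h>0$, but add to $\Psi$ the functions $|\xi-\theta|^n$ with $n<N$ odd. If $L\gg N^4$, then
$$|\hat K_{0,2}-K_{0,2}|+\|\hat K_{1,2}-K_{1,2}\|_\infty=O_P(C^N/N!).$$

*Proof.* In $V_1$ and $K_2$, replace $U(t)$ by $U_N(|t|)$, where $U_N$ is the Taylor polynomial of degree $N-1$ of $U|_{[0,\tau]}$ at zero. The resulting $\Upsilon^\circ$ lies in the enlarged class. By (7), its kernels have uniform error at most $C^N/N!$. Hence $\|Y_j-m_j(\Upsilon^\circ)\|_2\le C^N/N!$, after enlarging $C$. Least squares is an orthogonal projection, so
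$$\frac1L\sum_jm_j(\hat\Upsilon_L-\Upsilon^\circ)^2\le\frac1L\sum_j\big(Y_j-m_j(\Upsilon^\circ)\big)^2=O_P\big((C^N/N!)^2\big).$$
Remark 2 and the estimate $|\Sigma_L-I|=o_P(1)$ remain valid, because the dimension is still $O(N^2)$. In the normalized coordinates, it follows that $|\hat\Upsilon_L-\Upsilon^\circ|=O_P(C^N/N!)$. Lemma 5 transfers this bound to the gains, losing a power of $N$ that is absorbed into $C^N$. ∎

### B. Plants That Cannot Be Persistently Excited

For vector plants $\dot x=Ax+A_dx(t-\tau)+Bu$, Assumption 1 may be impossible to satisfy.

**Remark 4.** Suppose $v^\top[A_d\ \ B]=0$ for some $v\ne0$. Multiply $v^\top\dot x=v^\top Ax$ by $\theta+\tau$ and integrate over the delay window. For every input and all $t\ge\tau$, this gives
$$\mu(x_t):=\tau v^\top x(t)-\int_{-\tau}^0v^\top\big(I+(\theta+\tau)A\big)x_t(\theta)\,d\theta=0.$$
If the bases contain the polynomials of degree one in each variable, then $(W,\kappa)=(\mu^2,0)$ is a nonzero parameter. It is annihilated by every row that starts after time $\tau$. The least eigenvalue of $L^{-1}M_i^\top M_i$ is therefore $O(1/L)$, and Assumption 1 fails. This applies to both the metal-cutting and the vehicle example of [1], where the first row of $[A_d\ \ B]$ is zero.

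## VI. Conclusions

Persistent excitation does not ensure convergence of data-driven PI for time-delay systems, even with a scalar plant and unlimited exact data. Under filtered Gaussian exploration, the first update with polynomial bases needs a number of intervals whose exponent grows with the filter order. For a suitable smooth exploration, no polynomial threshold suffices. Adding functions with a diagonal kink makes this update factorially accurate for finite-order filters. Our Gaussian results concern scalar plants, the first update and $L\gg N^4$. The bias under unlimited Gaussian data, the exact fluctuation order for $h\le2\tau$, and the later iterations remain open.
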